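# Concavity of the Segmented Coding Rate via a Single Integral

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem of Ma, Derksen, Hong, and Wright that the asymptotic lossy coding rate of segmented data is concave in the membership matrices. The whole cost of a group, for its vectors and for its label, is read off from one integral of the exponential of a function affine in the membership. The theorem then follows from one application of the convexity of $e^u$. The proof uses no matrix inequality, eigenvalues, or theorem on perspective functions, and it needs no separate argument for the entropy term. It covers all positive semidefinite memberships, including empty groups. Its equality case shows that every locally optimal probabilistic segmentation is deterministic.

**Index Terms**—Data segmentation, lossy coding, coding rate, concavity, Gaussian integral, Hölder's inequality.

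## 1 Introduction

Data drawn from several Gaussian sources can often be stored more cheaply if they are first divided into groups. Ma, Derksen, Hong, and Wright [1] made this a criterion for segmentation: a division is good when its lossy code is short. Their coding rate later became the basis of an objective for representation learning [2].

Can anything be gained by sharing a vector among several groups? The main theorem of [1], numbered Theorem 3 there, implies that asymptotically nothing can, because the rate is concave in the memberships. We ask how little is needed to prove this.

The rate has three nonlinear features: a log-determinant, a normalization by the variable size of each group, and an entropy of the group sizes. Earlier work offers the following ways to handle them:

- *Treat the features in turn.* The proof in [1] handles the entropy with the concavity of $-t\log t$. For the other term, it cites the concavity of $\log\det$, due to Fan [3] (see [4, Theorem 7.6.7]). It then composes with an affine map, applies the perspective theorem [5, Section 3.2.6], and restricts to a subspace. Fan's inequality has short proofs, by Gaussian entropy [6] and by Gaussian integrals [7, Chapter 2], but these replace only one link of the chain.
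- *Minimize over models.* Gaussian likelihood calculations, such as those of cross-entropy clustering [8], can be adapted to write the rate as an infimum of affine functions. This requires Gibbs' inequality for the sizes and the matrix inequality $\ln\det C\le\ln\det Q+\mathbf{tr}(Q^{-1}C)-n$ for $C,Q\succ0$. The latter is Fan's inequality in tangent form.

Each route starts from an inequality for determinants and then does further work.

### 1.1 Contributions of This Paper

1. We prove the full theorem from one integral identity and the convexity of the scalar exponential. One displayed inequality handles all three features. The complete argument is about as long as the Gaussian-integral proof of Fan's inequality alone, a result that [1] cites as an input.
2. The same display gives the equality case. It follows that *every* local minimizer among probabilistic segmentations is deterministic, whereas concavity alone gives only *some* deterministic global minimizer.

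The tools are classical. The closest earlier argument is Bellman's proof of Fan's inequality, which applies Hölder's inequality to a Gaussian integral [7, Chapter 2]. Letting the Hölder exponents vary is also familiar, for instance from the weighted partition functions of Liu and Ihler [9]. Our final step is the textbook proof of Hölder's inequality. What we add is a representation of the coding rate in which the group size sets the exponent and one extra coordinate supplies the label cost. We have not seen it used for this theorem.

### 1.2 Organization of This Paper

Section 2 defines the rate and describes the idea. Section 3 contains the proof and its consequences, and Section 4 concludes. Appendix A treats groups with nonzero mean.

## 2 Basic Ideas and Notation

### 2.1 The Rate of a Segmentation

Fix data $W=(w_1,\dots,w_m)\in\mathbb R^{n\times m}$, a distortion $\varepsilon>0$, and a number of groups $k$. Let $\mathcal S$ be the cone of symmetric positive semidefinite $m\times m$ matrices, and let

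$$\Omega\doteq\Big\{\Pi=(\Pi_1,\dots,\Pi_k)\in\mathcal S^k:\ \sum_{j=1}^k\Pi_j=I\Big\}.$$

A *probabilistic segmentation* is a point of $\Omega$ whose matrices are diagonal. The entry $(\Pi_j)_{ii}$ is then the probability of assigning $w_i$ to group $j$. The segmentation is *deterministic* if all these entries are 0 or 1. The asymptotic rate of [1] is

$$R^{s,\infty}(W,\Pi)\doteq\sum_{j=1}^k\left[\frac{\mathbf{tr}(\Pi_j)}{2m}\log_2\det\Big(I+\frac{n}{\varepsilon^2\mathbf{tr}(\Pi_j)}W\Pi_jW^T\Big)-\frac{\mathbf{tr}(\Pi_j)}{m}\log_2\frac{\mathbf{tr}(\Pi_j)}{m}\right].$$

For nonzero $P\in\mathcal S$, write

$$p=p(P)\doteq\frac{\mathbf{tr}(P)}m>0,\qquad C=C(P)\doteq I+\frac{n}{\varepsilon^2\mathbf{tr}(P)}WPW^T\succ0,$$

and define the cost of the group by

$$\phi(P)\doteq\frac p2\ln\det C-p\ln p. \tag{1}$$

An empty group has cost $\phi(0)\doteq0$. This is the limiting value, since $C\succeq I$ stays bounded as $P\to0$. Thus

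$$R^{s,\infty}(W,\Pi)=\frac1{\ln2}\sum_{j=1}^k\phi(\Pi_j). \tag{2}$$

### 2.2 Concavity via Integration

Exponentiating (1) gives $e^{-\phi/p}=p\,(\det C)^{-1/2}$. Each of the two factors is an integral of the form $\int e^{-E/p}$, with $E$ affine in $P$ and with the *same* denominator $p$. Their product therefore has this form too. In physical language, the cost of a group is a free energy, and the size of the group is the temperature. Mixing two memberships averages the exponents, so the convexity of the exponential applies.

## 3 Coding Rate of Segmented Data

### 3.1 Coding Costs as Integrals

We first compute the two factors.

**Example 1 (Cost of the Vectors).** For $C\succ0$, completing squares gives $C=U^TU$ with $U$ invertible. The substitution $u=Ux$ and the identity $\int_{\mathbb R}e^{-\pi t^2}dt=1$ give

$$\int_{\mathbb R^n}e^{-\pi x^TCx}\,dx=|\det U|^{-1}=(\det C)^{-1/2}.$$

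**Example 2 (Cost of the Label).** For $p>0$,

$$\int_0^\infty e^{-y/p}\,dy=p.$$

### 3.2 Concavity of the Coding Rate

**Theorem 3 (Ma, Derksen, Hong, and Wright [1]).** *For every $W$ and every $\varepsilon>0$, the function $\Pi\mapsto R^{s,\infty}(W,\Pi)$ is concave on $\mathcal S^k$, and in particular on $\Omega$.*

**Proof.** By (2), it suffices to show that $\phi$ is concave on $\mathcal S$. All integrals below are over $(x,y)\in\mathbb R^n\times(0,\infty)$. The function

$$E_P(x,y)\doteq y+\frac\pi m\Big(\mathbf{tr}(P)\,\|x\|^2+\frac n{\varepsilon^2}\,x^TWPW^Tx\Big)$$

is affine in $P$. For $P\ne0$, we have $E_P/p=y/p+\pi x^TCx$, so Examples 1 and 2 give

$$\int e^{-E_P/p}=p\,(\det C)^{-1/2}=e^{-\phi(P)/p}. \tag{3}$$

Let $P=\lambda_1P_1+\lambda_2P_2$, where $P_1,P_2\in\mathcal S$ are nonzero, $\lambda_i>0$, and $\lambda_1+\lambda_2=1$. Put $p=p(P)$, $p_i=p(P_i)$, and $r=\lambda_1\phi(P_1)+\lambda_2\phi(P_2)$. The weights $\lambda_ip_i/p$ are positive and sum to 1. By (3) and the convexity of the exponential,

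$$
\begin{aligned}
e^{(r-\phi(P))/p}=\int e^{(r-E_P)/p}
&=\int\exp\left(\sum_{i=1}^2\frac{\lambda_ip_i}{p}\cdot\frac{\phi(P_i)-E_{P_i}}{p_i}\right)\\
&\le\sum_{i=1}^2\frac{\lambda_ip_i}{p}\int e^{(\phi(P_i)-E_{P_i})/p_i}=1.
\end{aligned} \tag{4}
$$

Hence $r\le\phi(P)$, as required.

If an endpoint is empty, say $P_2=0\ne P_1$, then $C(\lambda_1P_1)=C(P_1)$, and (1) gives

$$\phi(\lambda_1P_1)=\lambda_1\phi(P_1)-\lambda_1p_1\ln\lambda_1>\lambda_1\phi(P_1). \tag{5}$$

The case $P_1=P_2=0$ is trivial. □

The two parts of the rate are also concave separately, by the same proof. Omitting $x$ leaves the entropy term. Omitting $y$ leaves the log-determinant term used in [2], for which (5) becomes $\phi(\lambda_1P_1)=\lambda_1\phi(P_1)$.

In terms of norms, (3) says that $\phi(P)=-\ln\|e^{-E_P}\|_{L^{1/p}}$. Display (4) is Hölder's inequality for these functions, with its proof written out.

### 3.3 Optimal Segmentations Are Deterministic

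Since (4) contains only one inequality, its equality case can be read off directly.

**Corollary 4.** *Let $P_1,P_2\in\mathcal S$ and $0<\lambda<1$. Then*

$$\phi(\lambda P_1+(1-\lambda)P_2)=\lambda\phi(P_1)+(1-\lambda)\phi(P_2)$$

*if and only if $\mathbf{tr}(P_1)=\mathbf{tr}(P_2)$ and $WP_1W^T=WP_2W^T$.*

**Proof.** The two conditions make $\phi$ constant on the segment, so they are sufficient. Conversely, suppose equality holds. By (5), either both matrices vanish, and we are done, or neither does. In the latter case, the exponential is strictly convex and the integrands in (4) are continuous. The two polynomials $(\phi(P_i)-E_{P_i})/p_i$ must therefore coincide. Their coefficients of $y$ give $p_1=p_2$. Their quadratic parts in $x$ then give $WP_1W^T=WP_2W^T$. □

**Corollary 5.** *The rate $R^{s,\infty}$ attains its minimum over probabilistic segmentations, and every local minimizer over that set is deterministic.*

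**Proof.** The set is a product of $m$ simplices, so it is the convex hull of the finitely many deterministic segmentations. By Theorem 3, the best of these is a global minimizer.

Suppose $\Pi$ is not deterministic. Then some $w_i$ has positive probability in two groups $j\ne l$. Moving a small amount $\delta>0$ of this probability from $j$ to $l$, or from $l$ to $j$, gives two segmentations with midpoint $\Pi$. Their $j$th matrices have different traces. By Theorem 3 and Corollary 4, the average of their rates is strictly below the rate of $\Pi$. Since $\delta$ can be arbitrarily small, $\Pi$ is not a local minimizer. □

## 4 Conclusions and Discussions

The log-determinant, the normalization by group size, and the entropy of the labels all come from the integral (3). With this identity, concavity takes the single step (4). The only linear algebra needed beyond the definitions is the factorization $C=U^TU$. The one analytic input not present in the proof in [1] is the Gaussian integral.

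As in [1], the theorem concerns the asymptotic rate. We make no claim about the finite-sample coding length, which has an additional term for the codebook.

## Appendix A: Groups with Nonzero Mean

The proof also applies when each group is centered at its own mean. For diagonal nonzero $P\in\mathcal S$, put $\mu_P=\sum_iP_{ii}w_i/\mathbf{tr}(P)$, and replace $C$ in (1) by

$$\bar C(P)\doteq I+\frac{n}{\varepsilon^2\mathbf{tr}(P)}\sum_{i=1}^mP_{ii}(w_i-\mu_P)(w_i-\mu_P)^T.$$

The weighted mean minimizes the weighted squared error, so (3) holds with

$$E_P(x,y)=y+\frac\pi m\Big(\mathbf{tr}(P)\,\|x\|^2+\frac n{\varepsilon^2}\min_{b\in\mathbb R}\sum_{i=1}^mP_{ii}(x^Tw_i-b)^2\Big).$$

This is a minimum of affine functions of $P$. Hence $E_P\ge\lambda_1E_{P_1}+\lambda_2E_{P_2}$, and (4) remains valid with its second equality replaced by "$\le$". Formula (5) is unchanged, because $\bar C(\lambda P)=\bar C(P)$ for $\lambda>0$. The centered rate is therefore concave on the set of probabilistic segmentations.

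## References

[1] Y. Ma, H. Derksen, W. Hong, and J. Wright, "Segmentation of Multivariate Mixed Data via Lossy Data Coding and Compression," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 29, no. 9, pp. 1546-1562, 2007.

[2] Y. Yu, K.H.R. Chan, C. You, C. Song, and Y. Ma, "Learning Diverse and Discriminative Representations via the Principle of Maximal Coding Rate Reduction," *Advances in Neural Information Processing Systems*, 2020, arXiv:2006.08558.

[3] K. Fan, "On a Theorem of Weyl Concerning Eigenvalues of Linear Transformations II," *Proc. Nat'l Academy of Sciences USA*, vol. 36, pp. 31-35, 1950.

[4] R.A. Horn and C.R. Johnson, *Matrix Analysis*. Cambridge Univ. Press, 1985.

[5] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge Univ. Press, 2004.

[6] T.M. Cover and J.A. Thomas, "Determinant Inequalities via Information Theory," *SIAM J. Matrix Analysis and Applications*, vol. 9, no. 3, pp. 384-392, 1988.

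[7] E.F. Beckenbach and R. Bellman, *Inequalities*. Springer, 1961.

[8] J. Tabor and P. Spurek, "Cross-Entropy Clustering," *Pattern Recognition*, vol. 47, 2014, arXiv:1210.5594.

[9] Q. Liu and A. Ihler, "Bounding the Partition Function Using Hölder's Inequality," *Proc. Int'l Conf. Machine Learning*, 2011.
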